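# A Square Law for Oblivious Packet Dropping in M/M/1 Queues with Selfish Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ selfish users who send Poisson traffic to an M/M/1 queue, each maximizing its power, $\text{throughput}^\alpha/\text{delay}$. A server that knows the total arrival rate can make the equilibrium nearly optimal by dropping packets obliviously, that is, without regard to their owners. A real server must estimate this rate, and we determine how many packets that takes.

In a slotted model, users observe past arrivals and play pure strategies in a session of $K$ slots on average. We prove that, whatever the server's memory, efficiency $1-\epsilon$ requires a peak offered load of asymptotically at least
$$\frac{\alpha^2(m-1)^2}{2\epsilon^2\ln(K/\epsilon)}$$
packets per slot. A step dropping function has an equilibrium attaining this bound, or the optimal throughput if that is larger. The result holds when $K=1$ or $\alpha\le1$, with $\epsilon$ bounded away from 1, as $\ln(K/\epsilon)\to\infty$ more slowly than $m/\sqrt\epsilon$. For $K=1$, the step function has a unique equilibrium with positive utilities, even for heterogeneous users, and per-flow dropping needs only $O(m)$ packets at fixed efficiency. Finally, for constant-rate users we prove the square law, up to a factor $\ln m$, in the exact packet-level queue, where the server may also use the queue length.

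## I. Introduction

Users of a shared link have no reason to account for the delay they cause to others. A router can correct this by policing each flow, at the cost of keeping per-flow state. It is therefore natural to ask whether an *oblivious* router, which treats all packets alike, can provide the same incentives.

Gai, Liu and Krishnamachari [1] gave a positive answer for an M/M/1 queue whose users maximize power. Their server drops packets with a probability that is linear in the total arrival rate, and a steep slope brings the equilibrium close to the social optimum. They rejected a step function because it creates a continuum of equilibria. Their analysis assumes that the total rate is known exactly. In simulations with an estimated rate, they found that steepness amplifies the estimation error and limits the efficiency. This leaves open whether the limit belongs to their scheme or to oblivious dropping itself.

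We show that it belongs to oblivious dropping, and we compute it. The scale is easy to guess. Among $N$ packets, one user accounts for about $N/m$, while the total fluctuates by about $\sqrt N$. A single user becomes visible only when $N$ is of order $m^2$.

Our main result, Theorem 1, turns this into matching bounds with the same leading constant, in the model and regime stated in the abstract. The lower bound covers policies with unlimited memory and asymmetric equilibria. When users can react in every slot, averaging over $K$ slots does not help by a factor $K$: the session length enters only through a logarithm. The optimal policy is the step function set aside in [1], applied to the measured rate.

We also describe what happens with fewer packets. For $K=1$ we find the best possible limiting efficiency at every value of $m/\sqrt N$. With $\alpha=1$, for example, 90% efficiency takes about $26m^2$ packets per estimate. At loads below a constant times $m^2/\ln(Km)$, and provided $\ln K=o(m)$, no oblivious policy beats doing nothing by more than a constant factor.

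Section II reviews related work. Sections III and IV give the model and the efficiency measure. Section V presents the step function and the main theorem. Section VI proves uniqueness and convergence, and Section VII proves the lower bounds. Section VIII compares with per-flow dropping, Section IX treats the packet-level queue, and Section X concludes.

## II. Related Work

Bharath-Kumar and Jaffe [2] introduced greedy power maximization in queues, and Douligeris and Mazumdar [3] characterized its Nash equilibrium (NE). Shenker [4] showed that scheduling which distinguishes users gives much better incentives than first come first serve (FCFS).

Dutta, Goel and Heidemann [5] studied which oblivious schemes admit equilibria when users maximize goodput. The closest work is [1], which adds delay and studies estimation error by simulation. Neither paper bounds the number of packets that a mechanism must observe. Hassin and Ravner [6] recently showed that memory improves admission control for an unobservable M/M/1 queue with a given arrival rate.

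Our methods come from the theory of imperfect monitoring. Penalties triggered by a tail event are due to Mirrlees [7] and, for teams, Holmström [8]. Green and Porter [9] used triggers on a noisy aggregate in repeated games. Our argument at a nearly best history follows Radner, Myerson and Maskin [10] and Abreu, Milgrom and Pearce [11]. Sannikov and Skrzypacz [12] showed that fast reaction to a noisy aggregate destroys cooperation.

Sugaya and Wolitzky [13] showed that collective incentives in large repeated games work only under severe restrictions on group size and patience. Their result anticipates the weak dependence on $K$ found here. Our contribution is to optimize over all dropping policies in the queueing game, to obtain matching constants, and to carry the square law to the packet-level queue.

The idea that noise selects one of a continuum of threshold equilibria is Nash's smoothing of his demand game [14]. We combine it with a potential function [15].

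## III. Problem Formulation

There are $m\ge2$ users and one FCFS server. Time is divided into slots, and rates are measured in packets per slot. The service rate is $\mu$. In a slot, user $i$ sends a Poisson stream of rate $\lambda_i\ge0$. We write $\Lambda=\sum_i\lambda_i$ and $s_i=\lambda_i/\Lambda$. The total number of arrivals is $n\sim\text{Poisson}(\Lambda)$.

The server chooses a probability $P\in[0,1]$ of keeping each packet in the slot. As in [1], the power of user $i$ is given by the steady-state formula
$$u_i=(P\lambda_i)^\alpha(\mu-P\Lambda)_+ ,\tag{1}$$
where $\alpha>0$ is fixed. An overloaded queue gives zero power. Section IX dispenses with this formula.

A *history* lists the arrival times, without their owners, and the values of $P$ in all earlier slots. An *oblivious policy* is any measurable randomized rule that chooses $P$ from the history and the arrival times in the current slot. It may depend on all the parameters of the game.

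After each slot the session continues with probability $\delta=1-1/K$, where $K\ge1$. User $i$ maximizes
$$v_i=(1-\delta)\,E\sum_{j\ge0}\delta^j u_i(j).$$
A strategy is a measurable map from histories to rates. An *equilibrium* is a strategy profile from which no user gains by deviating after any history, that is, a pure perfect public equilibrium. Its *offered load* is the supremum of $\Lambda$ over histories.

For $K=1$ this is an ordinary pure NE. This case also describes users who keep their rates forever while the server acts on the previous estimation window, which is the timing of the simulations in [1].

## IV. Social Welfare and Price of Anarchy

Without dropping, the sum of log-utilities is maximized by equal rates with total $\lambda^*=\alpha\mu/(\alpha+1)$ [1]. Each user then has power $u^*=(\lambda^*/m)^\alpha(\mu-\lambda^*)$. We define the *efficiency* of an equilibrium as
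$$\eta=\Big(\prod_i v_i/u^*\Big)^{1/m}.$$
The sum-log Price of Anarchy of [1] is $\eta^{-m}$ at the worst equilibrium.

With $t=P\Lambda/\lambda^*$, equation (1) becomes
$$u_i/u^*=(ms_i)^\alpha w(t),\qquad w(t)=t^\alpha(\alpha+1-\alpha t)_+ .\tag{2}$$
The maximum of $w$ is $w(1)=1$. The NE without dropping has $\lambda_i=\alpha\mu/(\alpha m+1)$ [3], so its efficiency lies between $(\alpha+1)/(\alpha m+1)$ and $e$ times this value.

Throughout, we write
$$M=\alpha(m-1),\qquad C=4(\alpha+1),\qquad \kappa(t)=\frac{\alpha t}{\alpha+1-\alpha t}.$$
Here $\kappa$ is the mean queue length. For $t\ge1+1/\alpha$, products of $\kappa$ with $w$ or $u_i$ are taken to be zero.

**Lemma 1.** For all $t\ge0$, $(\kappa(t)-\alpha)w(t)\le C\sqrt{1-w(t)}$.

*Proof.* The left side is positive only for $1<t<1+1/\alpha$. There it equals $\alpha(\alpha+1)t^\alpha(t-1)$, and $t^\alpha\le e$. On this interval,
$$1-w(t)=\int_1^t\alpha(\alpha+1)s^{\alpha-1}(s-1)\,ds\ge\frac{\alpha^2(t-1)^2}{2},$$
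because $s^{\alpha-1}\ge1/s\ge\alpha/(\alpha+1)$. The claim follows from $e\sqrt2<4$. ∎

## V. Step Dropping Function

Let $N\ge\lambda^*$ be an integer and let $p=\lambda^*/N$. The *step policy* $S_N$ uses $P=p$ until some slot has more than $N$ arrivals. In that slot and for the rest of the session it uses $P=0$.

Given $N$, the policy needs no knowledge of $m$ or $K$. For $K=1$ and $N=\lambda^*$, it is the step function of [1] applied to the measured rate.

**Theorem 1.** Fix $\alpha$. Consider any sequence of parameters $(m,\mu,K,\epsilon)$ in which $K=1$ or $\alpha\le1$, $\epsilon\in(0,1)$ is bounded away from 1, and
$$\ell:=\ln(K/\epsilon)\to\infty,\qquad \sqrt\epsilon\,\ell=o(m).\tag{3}$$
Let $N_0=M^2/(2\epsilon^2\ell)$.

(a) Under any oblivious policy, an equilibrium with efficiency at least $1-\epsilon$ has offered load at least $(1-o(1))N_0$.

(b) Fix $\rho>0$ and let $N\ge\max\{\lambda^*,(1+\rho)N_0\}$ be an integer. Eventually along the sequence, $S_N$ has an equilibrium with offered load at most $N$ and efficiency at least $1-\epsilon$.

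*Proof.* See Section VII for (a) and Appendix A for (b). ∎

Condition (3) holds when $K=1$ and $\epsilon\to0$, for arbitrary $m$. It also holds when $\epsilon$ is fixed, $K\to\infty$ and $\ln K=o(m)$. Appendix A further shows that for $K\ge4m/(1-\epsilon)$, dropping may begin in the slot after the threshold is exceeded.

We now find equilibria of $S_N$. Define
$$Q=Q_N(\Lambda)=\Pr(n\le N),\qquad q=1-Q,$$
$$h=\Pr(n=N)=-Q',\qquad H_N(\Lambda)=\Lambda h/Q .$$
The ratio $Q/h=\sum_{j\le N}N!\,\Lambda^{j-N}/j!$ decreases in $\Lambda$. Hence $Q$ is log-concave, and $H_N$ increases from $0$ to $\infty$.

Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. For fixed $y$, the central limit theorem and Stirling's formula give, as $N\to\infty$,
$$Q_N(N+y\sqrt N)\to\bar\Phi(y),\qquad \frac{H_N(N+y\sqrt N)}{\sqrt N}\to\frac{\varphi(y)}{\bar\Phi(y)}.\tag{4}$$
Finally, put
$$a(\Lambda)=\frac{Q}{Q+Kq},\qquad R(\Lambda)=\frac{K\,H_N(\Lambda)}{Q+Kq}.$$

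**Lemma 2.** Let $K=1$ or $\alpha\le1$. Suppose that $\Lambda\in(0,\mu/p)$ solves
$$\alpha m=\kappa(\Lambda/N)+R(\Lambda).\tag{5}$$
Then always sending at rate $\Lambda/m$ is an equilibrium of $S_N$, with efficiency $w(\Lambda/N)\,a(\Lambda)$.

*Proof.* Once the threshold has been exceeded, every strategy earns zero. Before that, let $u(x)$ be the power of a user who sends at rate $x$ when $P=p$ and the others conform. The value $v$ of conforming satisfies $v=Q[(1-\delta)u(\Lambda/m)+\delta v]$. Thus $v=a\,u(\Lambda/m)$, which gives the efficiency.

Payoffs are bounded, so it suffices to check deviations that last one slot. Sending at rate $x$ earns
$$J(x)=Q_N(x+\Lambda-\Lambda/m)\,[(1-\delta)u(x)+\delta v].$$
On the interval where the queue is stable, the bracket is concave if $\alpha\le1$ and log-concave if $\delta=0$. So $J$ is log-concave there. Beyond this interval $J$ is nonincreasing. At $x=\Lambda/m$,
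$$\Lambda J'/J=-H_N(\Lambda)+(1-\delta Q)(\alpha m-\kappa).$$
This vanishes by (5), since $1-\delta Q=(Q+Kq)/K$. ∎

## VI. Uniqueness of NE and Convergence

For $K=1$, estimation noise removes the continuum of equilibria found in [1]. This remains true for heterogeneous users.

In this section only, user $i$ has its own exponent $\alpha_i>0$, and $\alpha$ denotes the mean of the exponents. The sum-log optimum without dropping has total rate $\lambda^*$ and shares $\alpha_i/(\alpha m)$. Efficiency is measured against the powers $u_i^*$ at this optimum.

**Theorem 2.** Let $K=1$. Under $S_N$ there is exactly one NE in which some user has positive utility. Its shares are the optimal ones, its total rate solves (5), and its efficiency is $w(\Lambda/N)Q_N(\Lambda)$. Round-robin best responses converge to it from every profile with positive utilities.

*Proof.* On $\Omega=\{\lambda:\lambda_i>0\ \forall i,\ p\Lambda<\mu\}$, define
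$$\Psi(\lambda)=\sum_i\alpha_i\ln\lambda_i+\ln(\mu-p\Lambda)+\ln Q_N(\Lambda).$$
The difference $\ln v_i-\Psi$ does not depend on $\lambda_i$. The function $\Psi$ is smooth and strictly concave, and it tends to $-\infty$ at the boundary of $\Omega$.

If some user has positive utility, then $p\Lambda<\mu$, so every user can obtain positive utility. Such an NE therefore lies in $\Omega$ and is a stationary point of $\Psi$. The only stationary point is the maximizer, which is indeed an NE.

Stationarity reads $\alpha_i/s_i=\kappa+H_N$. This gives the shares and (5). With $t=\Lambda/N$ we have $v_i/u_i^*=Q\,t^{\alpha_i}(\alpha+1-\alpha t)$, and the geometric mean of these ratios is $Q\,w(t)$.

Best responses never decrease $\Psi$, so the iterates stay in a compact subset of $\Omega$. Each best response is unique, so one full round is a continuous map $B$. Any limit point $\lambda$ of the end-of-round iterates satisfies $\Psi(B\lambda)=\Psi(\lambda)$. No user moves at such a point, so it is the maximizer. Hence $\Psi$ tends to its maximum and the whole sequence converges. ∎

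In any other NE the queue is overloaded and all utilities are zero. The stability assumption of [1] excludes such profiles. With that convention, Theorem 1(b) for $K=1$ bounds the Price of Anarchy for every profile of exponents with mean $\alpha$.

## VII. Impact of Arrival Rate Estimation

To prove Theorem 1(a), we need two lemmas. The first says that incentives must be paid for by welfare losses correlated with the packet count.

**Lemma 3.** Let $K=1$ or $\alpha\le1$. Suppose that an oblivious policy has an equilibrium with offered load at most $N$ and efficiency $\eta>\eta_0>0$. Then there are $\Lambda\le N$ and jointly distributed variables $n\sim\text{Poisson}(\Lambda)$, $f\in[0,1]$ and $L\in[0,K-1]$ such that, with $F=Ef$,
$$F-EL\ge\eta_0,\tag{6}$$
$$MF\le C\sqrt{1-F}+E[(n-\Lambda)(1-f+L)].\tag{7}$$

*Proof.* First let $\alpha\le1$. By (2), the normalized welfare of a slot is
$$f=\frac{\sum_iu_i}{mu^*}=\sigma w(t),\qquad \sigma=m^{\alpha-1}\sum_is_i^\alpha\le1 .$$
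Let $V(z)=\sum_iv_i(z)/(mu^*)$ be the normalized continuation welfare after history $z$, and let $\bar V=\sup_zV(z)$. By the inequality of arithmetic and geometric means, $\eta\le\bar V\le1$.

Choose $z$ with $KV(z)-(K-1)\bar V>\eta_0$, and consider the slot that follows it. Let $z'$ be the next history, and put $L=(K-1)(\bar V-V(z'))$. Since $KV(z)=F+(K-1)EV(z')$, we obtain (6). In particular $F>0$, so $\Lambda>0$.

Suppose that user $i$ raises its rate by $x$ in this slot only. Given $n$, the arrival times are independent and uniform. Hence the conditional law of $(P,z')$ given $n$ does not depend on the rates. It follows that the user's expected continuation value changes by $O(x)$.

If $\alpha<1$ and $\lambda_i=0$, the immediate gain has order $x^\alpha$, so the deviation would be profitable. Thus all rates are positive when $\alpha<1$. We may now take the right derivative at $x=0$ by dominated convergence. Multiplying by $K\Lambda$ gives
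$$E[(\alpha/s_i-\kappa)u_i]+E\big[(n-\Lambda)\big(u_i+(K-1)v_i(z')\big)\big]\le0 .\tag{8}$$
When $\alpha=1$ and $s_i=0$, the term $u_i/s_i$ means $P\Lambda(\mu-P\Lambda)_+$.

Chebyshev's sum inequality gives $\sum_is_i^{\alpha-1}\ge m\sum_is_i^\alpha$, so $\sum_iu_i/s_i\ge m\sum_iu_i$. Sum (8) over $i$, divide by $mu^*$, and use $E(n-\Lambda)=0$. The result is
$$MF\le E[(\kappa-\alpha)f]+E[(n-\Lambda)(1-f+L)].\tag{9}$$
Since $0\le f\le w$, Lemma 1 gives $(\kappa-\alpha)f\le C\sqrt{1-f}$. Jensen's inequality now yields (7).

Next let $K=1$ and $\alpha>1$. Put $f=w(t)$ and $L=0$. By (2), $\eta=F\prod_i(ms_i)^{\alpha/m}\le F$, which gives (6). All rates are positive because $\eta>0$. Apply (8) to one user with $s_i\le1/m$. Its power is a positive constant multiple of $f$, so (9) and (7) follow as before. ∎

The second lemma limits how strongly a small loss can be correlated with the count. Put
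$$\psi(y)=\sqrt{2Ny}+y .$$

**Lemma 4.** Let $n\sim\text{Poisson}(\Lambda)$ with $\Lambda\le N$. If $0\le X\le B$ and $EX\le b$, where $0<b\le B$, then
$$|E[(n-\Lambda)X]|\le b\,\psi(\ln(eB/b)).$$

*Proof.* Let $Z=\pm(n-\Lambda)$ and $\theta\in(0,1)$. The Poisson moment generating function gives
$$Ee^{\theta Z}\le e^{G},\qquad G=\frac{N\theta^2}{2(1-\theta)}.\tag{10}$$
For $x\ge0$ we have $ZX\le xX+(B/\theta)e^{\theta(Z-x)}$. Taking $x=(\ln(B/b)+G)/\theta$ yields $E[ZX]\le b(y+G)/\theta$, where $y=\ln(eB/b)$. Choose $\theta$ so that $\theta/(1-\theta)=\sqrt{2y/N}$. Then $(y+G)/\theta=\psi(y)$. ∎

*Proof of Theorem 1(a).* Let $N$ be the offered load, which we may assume is finite. We derive two inequalities that are continuous in $\epsilon$, so we may assume $\eta>1-\epsilon$. Apply Lemma 3 with $\eta_0=1-\epsilon$.

The variable $1-f+L$ lies in $[0,K]$ and has mean at most $\epsilon$. By (7) and Lemma 4,
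$$M(1-\epsilon)\le C\sqrt\epsilon+\epsilon\,\psi(\ell+1).\tag{11}$$

Alternatively, we can bound the two parts separately. We have $E[(n-\Lambda)(1-f)]\le\sqrt N$ and $EL\le F-(1-\epsilon)\le\epsilon F$. Apply Lemma 4 to $L$ with $B=K$ and $b=\epsilon F$. Dividing (7) by $F\ge1-\epsilon$ gives
$$M\le\frac{C+\sqrt N}{1-\epsilon}+\epsilon\,\psi\Big(\ell+1+\ln\frac1{1-\epsilon}\Big).\tag{12}$$

It suffices to consider subsequences on which $\epsilon$ tends to zero or stays bounded away from zero. By (3), both $\epsilon\ell$ and $\sqrt\epsilon$ are $o(M)$. In the first case we use (11). In the second case $C=o(M)$ and $\sqrt N=o(\epsilon\sqrt{N\ell})$, and we use (12). Either way,
$$M\le(1+o(1))\,\epsilon\sqrt{2N\ell},$$
which is the claim. ∎

The same lemmas show that a server with too few packets is almost powerless.

**Theorem 3.** Let $K=1$ or $\alpha\le1$. Suppose that $\ln(eKm)\le M/8$ and $N\le M^2/(128\ln(eKm))$. Under every oblivious policy, every equilibrium with offered load at most $N$ has
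$$\eta\le\frac{8(\alpha+1)}{\alpha(m-1)}.$$
As $m\to\infty$, this is at most $8+o(1)$ times the efficiency without dropping.

*Proof.* The bound equals $2C/M$, which exceeds $1/m$. If it fails, apply Lemma 3 with $\eta_0\in(2C/M,\eta)$. Then $F>2C/M$ and $EL\le F$. Applying Lemma 4 to $f$ and to $L$, each with $b=F$, gives
$$MF\le C+2F\,\psi(\ln(eKm))\le C+MF/2 .$$
Thus $F\le2C/M$, a contradiction. ∎

For $K=1$ we can also determine the transition between these two regimes.

**Theorem 4.** Let $K=1$, let $N\ge\lambda^*$ be an integer with $N\to\infty$, and suppose that $M/\sqrt N\to\gamma\in(0,\infty)$. Let $y$ be the unique solution of $\varphi(y)/\bar\Phi(y)=\gamma$.

The equilibrium of $S_N$ in Theorem 2 has offered load $(1+o(1))N$, and its efficiency tends to $\bar\Phi(y)$. Under any oblivious policy, an equilibrium with offered load at most $(1+o(1))N$ has efficiency at most $\bar\Phi(y)+o(1)$.

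*Proof.* For $K=1$, the right side of (5) is increasing. By (4), its root is $\Lambda=N+(y+o(1))\sqrt N$. Hence $w(\Lambda/N)Q_N(\Lambda)\to\bar\Phi(y)$.

For the upper bound, let $N'=(1+o(1))N$ bound the load. Apply Lemma 3 with $\eta_0$ arbitrarily close to $\eta$. Let $n'$ be an independent Poisson variable with mean $N'-\Lambda$, and put $Z=(N'-n-n')/\sqrt{N'}$. By (7),
$$\gamma F\le E[Zf]+o(1)\le yF+E(Z-y)_++o(1).$$
The variable $Z$ has variance one and converges in law to a standard normal. Therefore
$$E(Z-y)_+\to\varphi(y)-y\bar\Phi(y)=(\gamma-y)\bar\Phi(y).$$
This limit is positive, so $\gamma>y$ and $F\le\bar\Phi(y)+o(1)$. ∎

For example, efficiency $1/2$ corresponds to $N\sim(\pi/2)M^2$, and efficiency $0.9$ to $N\approx26M^2$.

## VIII. Per-Flow Dropping

The square law is a cost of treating packets alike. To see this, let $c$ be an integer with $mc\ge\lambda^*$, and put $p=\lambda^*/(mc)$. The server keeps the packets of user $i$ with probability $P_i=p$ if that user sends at most $c$ packets, and uses $P_i=0$ otherwise. The power of user $i$ is $(P_i\lambda_i)^\alpha(\mu-\sum_jP_j\lambda_j)_+$.

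**Theorem 5.** Let $K=1$. For large $c$, this policy has an NE with offered load at most $mc$. Its efficiency tends to 1 as $c\to\infty$, uniformly in $m$ and $\mu$.

*Proof.* Let $\chi(x)=x^\alpha Q_c(x)$. Then
$$v_i=p^\alpha\chi(\lambda_i)\,E\Big(\mu-p\lambda_i-\sum_{j\ne i}P_j\lambda_j\Big)_+ .$$
The function $\chi$ is log-concave, and its maximizer $x_c$ solves $H_c(x_c)=\alpha$. By (4), $x_c\le c$ for large $c$. Comparing with $x=c-c^{2/3}$ shows that $\chi(x_c)=(1-o(1))c^\alpha$.

The last factor of $v_i$ is nonincreasing in $\lambda_i$, so no rate above $x_c$ is better than $x_c$. On $[0,x_c]^m$ that factor is linear in $\lambda_i$ and at least $\mu-\lambda^*$. The game on this cube is continuous, and each payoff is quasi-concave in the user's own rate. By Kakutani's theorem it has a pure NE, which is also an NE of the full game. By sending at rate $x_c$, each user can secure $p^\alpha\chi(x_c)(\mu-\lambda^*)=(1-o(1))u^*$. ∎

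## IX. The Packet-Level Queue

We finally show that the square law does not depend on formula (1), and that observing the queue does not remove it.

Users choose constant rates for one session of unit length, and the queue starts empty. The server admits or drops each packet on arrival. It may use past arrivals, departures, the queue length and its own randomness, but not the owners of the packets. Drop-tail and Random Early Detection [16] are examples.

Service times are independent and exponential with rate $\mu$, and are unknown at admission. All admitted packets are served FCFS without idling.

Let $A_i$ be the number of admitted packets of user $i$, and let $Y_i$ be their total sojourn time. The user's power is
$$v_i=\frac{(EA_i)^\alpha}{EY_i/EA_i},$$
with $v_i=0$ if $EA_i=0$. Efficiency is defined as in Section IV.

**Theorem 6.** Fix $\alpha>0$ and $\epsilon\in(0,1)$. There are constants $c_1,c_2>0$ such that the following hold for all large $m$.

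(a) Under every such policy, every pure NE with $\Lambda\le c_1m^2/\ln m$ admits at most $1/m$ packets in expectation during the whole session.

(b) If $N\ge\max\{\lambda^*,c_2m^2\}$, there is such a policy under which a pure NE exists, and every pure NE has $\Lambda\le N$ and efficiency at least $1-\epsilon$.

*Proof.* See Appendix B. ∎

## X. Conclusion

An oblivious server can make selfish users nearly efficient, but up to logarithmic factors it must see a number of packets quadratic in the number of users. In the slotted model and the regime of Theorem 1, we found this number with its leading constant and showed that a step function attains it.

Several questions remain open. For $K>1$ we construct an efficient equilibrium but do not exclude inefficient ones, and we do not treat $\alpha>1$. Our lower bounds concern pure strategies based on public information. At the packet level, a factor $\ln m$ separates the two bounds.

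## Appendix A: Proof of Theorem 1(b)

Since $\rho$ is arbitrary, we may assume $N\ge(1+2\rho)^2N_0$. We may also decrease $\epsilon$ until equality holds. This preserves (3), because $\sqrt\epsilon\ln(K/\epsilon)$ increases with $\epsilon$ when $K/\epsilon\ge e^2$. Put
$$r=\sqrt{2N\ell}=\frac{(1+2\rho)M}{\epsilon},\qquad d=\frac{(1+\rho)M}{\epsilon},\qquad \Lambda_1=N-d .$$
By (3), $r/N=2\ell/r=o(\sqrt\epsilon)$. Moreover $N\to\infty$ and $d/\sqrt N\to\infty$.

For $\Lambda\le N$ we have $\Lambda h=E[(n-\Lambda)\mathbf 1_{n>N}]\ge(N-\Lambda)q$. Hence
$$R(\Lambda)\ge(N-\Lambda)(1-a(\Lambda)).\tag{13}$$

*1) Equation (5) has a root below $\Lambda_1$.* For integers $j\ge\Lambda$, Stirling's formula gives
$$\Pr(n=j)\ge\frac{1}{e\sqrt j}\exp\Big(-\frac{(j-\Lambda)^2}{2\Lambda}\Big).$$
Summing over $N<j\le N+\lceil\sqrt N\rceil$ yields
$$q(\Lambda_1)\ge\frac14\exp\Big(-\frac{(d+\lceil\sqrt N\rceil)^2}{2(N-d)}\Big)=e^{-(\zeta+o(1))\ell},$$
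where $\zeta=(1+\rho)^2/(1+2\rho)^2<1$. Thus $Kq(\Lambda_1)/\epsilon\to\infty$, and
$$1-a(\Lambda_1)\ge\frac{Kq}{1+Kq}=\frac{\epsilon}{\epsilon/(Kq)+\epsilon}\ge(1-o(1))\epsilon .$$
By (13), $R(\Lambda_1)\ge(1+\rho-o(1))M$. Also $\kappa(\Lambda_1/N)\to\alpha$. So the right side of (5) eventually exceeds $M+\alpha=\alpha m$ at $\Lambda_1$. It tends to zero as $\Lambda\to0$, so there is a root $\Lambda\in(0,\Lambda_1)$. By Lemma 2, this root gives an equilibrium.

*2) The root is close to $N$.* At the root $\kappa<\alpha$, so $R>M$. By Chebyshev's inequality, eventually $Q\ge1/2$. Using $Q+Kq\ge1$ and Stirling's formula,
$$M<R\le2KNh\le K\sqrt N\exp\Big(-\frac{(N-\Lambda)^2}{2N}\Big).$$
Eventually $\sqrt N/M\le1/\epsilon$. It follows that $N-\Lambda\le\sqrt{2N\ell}=r$, and so $\Lambda/N=1-o(\sqrt\epsilon)$.

*3) The equilibrium is efficient.* Since $w$ is smooth near 1 and $w'(1)=0$, we have $w(\Lambda/N)=1-o(\epsilon)$. Also $\kappa\to\alpha$, so (5) gives $R=(1+o(1))M$. By (13),
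$$1-a\le\frac Rd=(1+o(1))\frac{\epsilon}{1+\rho}.$$
Hence eventually $wa\ge1-\epsilon$. ∎

*Dropping from the next slot.* Let $\alpha\le1$ and $K\ge4m/(1-\epsilon)$, and suppose that $P=p$ in the slot where the threshold is first exceeded. The value and first-order condition in Lemma 2 then hold with
$$a=\frac1{1+(K-1)q},\qquad R=(K-1)\Lambda h\,a .$$
These satisfy (13) and $R\le KNh$. So the three steps apply, with $K-1$ in place of $K$ in step 1, and give $v\ge(1-\epsilon)u^*$.

A one-slot deviation now earns $(1-\delta)u(x)+\delta vQ$. While the total rate is at most $N$, both $u$ and $Q$ are concave, so the first-order condition suffices. For larger totals, $Q\le3/4$ eventually by (4), and $u\le mu^*$ by (2). The deviation then earns at most $mu^*/K+3v/4\le v$.

## Appendix B: Proof of Theorem 6

(a) Let $A=\sum_iA_i$ and $Y=\sum_iY_i$. We may assume $EA>0$. The owners of the packets are independent of everything the server does, so
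$$v_i=s_i^\alpha\,(EA)^{\alpha+1}/EY .$$
The conditional means of $A$ and $Y$ given $n$ do not depend on the rates. Hence $EA>0$ at every positive total rate, and all rates in the NE are positive.

Each sojourn time is at most the sum of $n$ service times and at least the packet's own service time. Thus
$$E[A\mid n]\le n^2,\qquad E[Y\mid n]\le n^2/\mu,\qquad EY\ge EA/\mu .$$
In particular, $EA$ and $EY$ are smooth in $\Lambda$. The first-order condition of a user with $s_i\le1/m$ gives
$$M\le\alpha\Big(\frac1{s_i}-1\Big)=(\alpha+1)\frac{E[A(\Lambda-n)]}{EA}+\frac{E[Y(n-\Lambda)]}{EY}.$$

Put $x=M/(2\alpha+4)$ and $W=E[n^2|n-\Lambda|\mathbf 1_{|n-\Lambda|>x}]$. The right side above is at most $(\alpha+2)(x+W/EA)$. Therefore $EA\le W/x$.

Let $N=c_1m^2/\ln m$. Using (10) with $\theta=x/(N+x)$ gives
$$\Pr(|n-\Lambda|>x)\le2\exp\Big(-\frac{x^2}{2(N+x)}\Big).$$
By the Cauchy–Schwarz inequality, $W=O\big(N^3e^{-x^2/(4(N+x))}\big)$. If $c_1$ is small enough, then $x^2/(4(N+x))\ge7\ln m$ for large $m$. Hence $EA\le1/m$ for large $m$.

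(b) Choose $\beta\in(0,1)$ with $(1-\beta)^{3\alpha}\ge1-\epsilon$. Put $k=\lfloor\beta N\rfloor$ and $p=\lambda^*/N$. During $[0,\beta]$ the server counts and drops all packets. If the count is at most $k$, it admits each later packet with probability $p$. Otherwise it admits nothing.

Let $D(T)$ be the mean sojourn time in an initially empty M/M/1 queue fed at rate $T$ for time $1-\beta$. Arrivals in the two phases are independent, so
$$v_i=\frac{\big(p(1-\beta)\lambda_i\,Q_k(\beta\Lambda)\big)^\alpha}{D(p\Lambda)} .$$
The function $D$ is smooth, as in (a). Because arrivals are Poisson, it equals $1/\mu$ plus the time average of the expected workload. Adding arrivals or initial work cannot reduce the workload. So $D$ is nondecreasing, $D\ge1/\mu$, and $D(T)\le1/(\mu-T)$ for $T<\mu$.

The function
$$\alpha\sum_i\ln\lambda_i+\alpha\ln Q_k(\beta\Lambda)-\ln D(p\Lambda)$$
is a potential for the log-utilities. It tends to $-\infty$ when a rate tends to zero or when $\Lambda\to\infty$. It therefore has a maximizer, which is an NE.

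In any NE all rates are positive. The first-order conditions show that the rates are equal and, since $D'\ge0$, that $H_k(\beta\Lambda)\le m$. Fix $y<0$ with $\bar\Phi(y)>1-\beta$. By (4), if $c_2$ and $m$ are large, then $H_k(k+y\sqrt k)>m$. Hence $\beta\Lambda<k+y\sqrt k$. This gives $\Lambda\le N$ and $Q_k(\beta\Lambda)\ge1-\beta$.

Suppose that $\Lambda<(1-\beta)N$, and let one user add $\beta N/2$ to its rate. Its rate grows by a factor of at least $1+\beta m/2$. The total stays below $(1-\beta/2)N$, so $Q_k\ge1/2$ for large $m$, and $D$ grows by a factor of at most $\mu/(\mu-\lambda^*)=\alpha+1$. For large $m$ this deviation is profitable, a contradiction.

Thus $(1-\beta)\lambda^*\le p\Lambda\le\lambda^*$, and every user has $v_i\ge(1-\beta)^{3\alpha}u^*\ge(1-\epsilon)u^*$. ∎
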